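# Exact minimax rates for the $L_1$ distance between counterfactual densities: heavy tails and the cost of nuisance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_1$ distance between two counterfactual densities measures the effect of a treatment on the whole outcome distribution. Kim, Kim and Kennedy bounded the error of a plug-in estimator over a Nikol'ski class on $\mathbb R^d$ by $n^{-\beta/(2\beta+d)}$ plus a nuisance remainder. They conjectured a minimax lower bound of order $(n\log n)^{-\beta/(2\beta+d)}$. We determine the minimax risk up to constants, jointly in the sample size and the errors of black-box nuisance estimators. If the outcomes have $m$ bounded moments, the risk is the product of the nuisance errors plus a term that depends on $m$. This term is the conjectured rate when $m>d$, equals $n^{-\beta/(2\beta+d)}$ when $m=d$, and is polynomially larger when $m<d$. One doubly robust estimator attains all three rates without knowing the smoothness, the tails or the nuisance errors. For bounded outcomes and densities, we also find the exact risk uniformly over the Nikol'ski and Hölder scale. There the usual decomposition into an oracle rate plus a product of nuisance errors fails: over a Hölder class, the oracle rate is attainable only if the product is polynomially smaller than that rate.

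## 1 Introduction

A treatment can reshape an outcome distribution without moving its mean. Let $p_a$ be the density of the potential outcome $Y^a\in\mathbb R^d$. To capture such changes in one number, Kim, Kim and Kennedy (2018), hereafter KKK, proposed the density effect
$$\psi=\int|p_1(y)-p_0(y)|\,dy,$$
which is twice the total variation distance between the two counterfactual laws.

Their general result on $\psi$ (Theorem 4.1 and Corollary 4.1) concerns the $L_1$ distance between two doubly robust kernel density estimates. For densities with $\beta$ derivatives in $L_1(\mathbb R^d)$, it bounds the root-mean-square error by $n^{-\beta/(2\beta+d)}$ plus a nuisance remainder. Their Remark 4.1 conjectures a minimax lower bound of order
$$r_n=(n\log n)^{-\beta/(2\beta+d)}.$$
They give neither a lower bound nor an estimator with this rate. In this paper we find the exact minimax risk, and with it the range in which the conjecture is true.

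#### Relation to previous work

The doubly robust kernel estimator goes back to Robins and Rotnitzky (2001). Kennedy, Balakrishnan and Wasserman (2023) study smooth distances between counterfactual densities. KKK also treat smoothed distances and margin conditions, which we do not use.

Most of what is known about the non-smooth problem is non-counterfactual. In Gaussian white noise on $[0,1]$, Lepski, Nemirovski and Spokoiny (1999) estimate the $L_1$ norm at rate $r_n$ by unbiasedly estimating a trigonometric approximation of $|x|$. Building on Cai and Low (2011), Han, Jiao and Mukherjee (2020) show that this rate is optimal, and adaptively attainable, over Nikol'ski–Besov classes with a fixed finite integrability index. For discrete laws, see Valiant and Valiant (2011) and the exact rates of Jiao, Han and Weissman (2018). From the latter we take the idea of approximating $|a-b|$ in the variables $\sqrt a,\sqrt b$. Han, Jiao, Weissman and Wu (2020) combine kernel smoothing with unbiased polynomial estimation for entropy, and Kania et al. (2025) study related tolerant tests. The role of tails in estimating a density itself is classical (Devroye and Györfi, 1985; Goldenshluger and Lepski, 2014).

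We treat nuisance estimates as black boxes, following Balakrishnan, Kennedy and Wasserman (2023). In that framework Jin and Syrgkanis (2024) show that the oracle rate plus the product of nuisance errors is optimal for average treatment effects. Like theirs, our lower bounds use the fine-scale mixtures of Robins et al. (2009). Our oscillating priors resemble those used in deconvolution (Fan, 1991).

#### Overview of contributions

We make three contributions. First, we construct an estimator whose error bound needs no smoothness, boundedness or tail assumption (Theorem 3.1). It replaces $n$ by $n\log n$ in the leading stochastic term of KKK's bound, and its bandwidth is data-driven. Second, we show that this estimator is minimax over KKK's class under every moment condition, including in its dependence on the nuisance errors (Theorem 3.2). This proves their conjecture for $m>d$ and shows that the conjectured rate is unattainable for $m\le d$. Third, we show that under stronger smoothness the nuisance error enters the minimax risk non-additively, and we find the exact dependence (Theorem 4.1).

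## 2 Preliminaries

### 2.1 Setup and Identification

We observe $n\ge3$ independent copies of $Z=(X,A,Y)\sim\mathbb P$, where $X\in\mathbb R^{d_X}$ with $d_X\ge1$, $A\in\{0,1\}$ and $Y\in\mathbb R^d$. We assume the following throughout.

- (C1) *Consistency*: $Y=Y^A$.
- (C2) *No unmeasured confounding*: $A$ is independent of $Y^a$ given $X$.
- (C3) *Positivity*: $\pi_a(X)=\mathbb P(A=a\mid X)\ge\varepsilon$, for a fixed $\varepsilon\in(0,1/4]$.

Then $p_a=\int\nu_a(\cdot\mid x)\,d\mathbb P(x)$, where $\nu_a$ is the conditional density of $Y$ given $X$ and $A=a$. Put $\theta=p_1-p_0$.

**Notation.** We write $\|\cdot\|$ for the $L_2(\mathbb P)$ norm and for root-mean-square error, $\|\cdot\|_{L_q}$ for Lebesgue norms, and $|y|$ for the maximum norm. As in KKK,
$$\|\widehat\nu_a-\nu_a\|^2=\int\|\widehat\nu_a(\cdot\mid x)-\nu_a(\cdot\mid x)\|_{L_1}^2\,d\mathbb P(x).$$
Let $N=n\log n$, $K_h=h^{-d}K(\cdot/h)$ and $\operatorname{sinc}z=(\sin z)/z$. Let $\ell$ be the largest integer strictly below $\beta>0$. For $q\in[1,\infty]$, let $[f]_q$ be the least $L$ such that
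$$\|D^\alpha f(\cdot+t)-D^\alpha f\|_{L_q}\le L\|t\|_1^{\beta-\ell}$$
for all $t\in\mathbb R^d$ and all multi-indices $\alpha$ of order $\ell$. The set $\{[f]_q\le L\}$ is the Nikol'ski class, and $q=\infty$ gives the Hölder class. Constants in $\lesssim$ and $\asymp$ never depend on $n,h,q,\delta_\pi$ or $\delta_\nu$.

We use the following assumptions.

- (A1) *Kernel*: $K$ is bounded, supported in $[-1,1]^d$ and integrates to one. Its moments of orders $1,\dots,\ell_0$ vanish, where $\ell_0\ge\ell$.
- (A2) *Nuisance estimates*: $\varepsilon\le\widehat\pi_a\le1$, and each $\widehat\nu_a(\cdot\mid x)$ is a density.
- (A3) *Sample splitting*: $\widehat\eta=\{\widehat\pi_a,\widehat\nu_a\}$ comes from an independent sample, on which we condition.
- (A4) *Accuracy*: $\|\widehat\pi_a-\pi_a\|\le\delta_\pi$ and $\|\widehat\nu_a-\nu_a\|\le\delta_\nu$, with $\delta_\pi,\delta_\nu\in[0,1]$.

Put $\delta=\delta_\pi\delta_\nu$, and let $\bar p_a=\int\widehat\nu_a(\cdot\mid x)\,d\mathbb P(x)$ be the fitted marginal. A model $\mathcal M$ is a set of pairs $(\mathbb P,\widehat\eta)$ satisfying (C1)–(C3) and (A2)–(A4). Its minimax risk is
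$$\mathcal R_n(\mathcal M)=\inf_{\widetilde\psi}\sup_{(\mathbb P,\widehat\eta)\in\mathcal M}\|\widetilde\psi-\psi\|,$$
where $\widetilde\psi$ may use the sample, $\widehat\eta$ and independent randomization.

### 2.2 Unbiased Estimation and Tuning

Draw $\tilde n\sim\mathrm{Poisson}(\bar n)$ with $\bar n=n/2$. Our estimators use $Z_1,\dots,Z_{\tilde n}$, take values in $[0,2]$, and are set to zero if $\tilde n>n$. That event has probability at most $e^{-n/6}$, so we analyze them as if the sample were infinite.

Let $F$ be entire on $\mathbb C^r$ and real on $\mathbb R^r$. Suppose it is of exponential type, meaning $|F(z)|\le Ce^{C|z|}$. For a bounded $\mathbb R^r$-valued function $\xi$, define
$$U[F,\xi]=\Big\{\prod_{i=1}^{\tilde n}\big(1+\bar n^{-1}\xi(Z_i)\cdot\nabla\big)F\Big\}(0).$$
This is a finite linear combination of derivatives of $F$ at the origin.

**Lemma 2.1.** (a) Let $\Sigma=\mathbb P(\xi\xi^\top)/\bar n$, and let $\zeta$ have independent standard complex Gaussian coordinates. Then
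$$\mathbb E\,U[F,\xi]=F(\mathbb P\xi),\qquad \mathbb E\,U[F,\xi]^2=\mathbb E\,|F(\mathbb P\xi+\Sigma^{1/2}\zeta)|^2 .$$

(b) Suppose that $F(0)=0$, that $\xi_y(z)$ is bounded, and that $\int\|\xi_y(z)\|_1dy\le C_\xi$ for all $z$. For $W>0$, the statistic $T=W^{-1}\int U[F,W\xi_y]\,dy$ satisfies
$$\mathbb ET=W^{-1}\!\int F(W\mathbb P\xi_y)\,dy,\qquad \operatorname{var}T\le\frac{C_\xi^2}{\bar n}\sup_{y,j}\mathbb E\,U[\partial_jF,W\xi_y]^2 .$$

We choose tuning parameters by a version of the rule of Goldenshluger and Lepski (2011).

**Lemma 2.2.** Let $\widehat\psi_i$ and $V_i\ge0$ be indexed by a finite ordered set. Put
$$E_i=\max_{j\le i}\big(|\widehat\psi_i-\widehat\psi_j|-V_i-V_j\big)_+,\qquad \hat\imath\in\arg\min_i(E_i+V_i).$$
Suppose that $|\widehat\psi_i-\psi|\le V_i+B_i$ for all $i$, with $B_i\in[0,\infty]$ nondecreasing. Then $|\widehat\psi_{\hat\imath}-\psi|\le\min_i(3V_i+5B_i)$.

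All proofs are in the Supplementary Materials.

## 3 Density Effect over the Nikol'ski Class

### 3.1 Proposed Estimator and Error Bound

Let $\widehat\mu_{a,y}(x)=\{K_h*\widehat\nu_a(\cdot\mid x)\}(y)$. We start from the same doubly robust pseudo-outcome as KKK,
$$\xi_{h,y}(Z)=\sum_a(2a-1)\Big[\frac{\mathbb 1(A=a)}{\widehat\pi_a(X)}\{K_h(y-Y)-\widehat\mu_{a,y}(X)\}+\widehat\mu_{a,y}(X)\Big].\tag{1}$$
Their estimator is $\int|\mathbb P_n\xi_{h,y}|\,dy$. We instead write $\mathbb P\xi=\mathbb P\xi^+-\mathbb P\xi^-$ in terms of positive and negative parts, and approximate $|a-b|$ by an entire function. The approximation improves as $a+b$ decreases, which is what the tails require.

Let $k$ be the density proportional to $\operatorname{sinc}^4(x/4)$, and put
$$\Phi(z_1,z_2)=\iint|x_1^2-x_2^2|\,k(z_1-x_1)k(z_2-x_2)\,dx,\qquad g(z)=\frac2\pi\int_0^1\frac{1-\cos\omega z}{\omega^2}\,d\omega .$$
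Both functions are entire and even in each variable. Hence
$$G(z_1^2,z_2^2)=\Phi(z_1,z_2)-\Phi(0,0),\qquad H(z^2)=g(z)$$
define entire functions that vanish at the origin.

**Lemma 3.1.** There are absolute constants $C$ and $C_G$ such that the following hold.

(a) For $a,b\ge0$, we have $H(a)\asymp\min(a,\sqrt a)$ and $\big|G(a,b)-|a-b|\big|\le C_GH(a+b)$.

(b) For complex arguments, $|\partial_jG(z_1^2,z_2^2)|\le Ce^{|\operatorname{Im}z_1|+|\operatorname{Im}z_2|}$ and $|H'(z^2)|\le e^{|\operatorname{Im}z|}$. In particular, $G$ and $H$ are of exponential type.

For a small constant $c_0$, let $W=c_0Nh^d$ and define
$$T_h=\frac1W\int U\big[G,W(\xi^+_{h,y},\xi^-_{h,y})\big]dy,\qquad \widehat\Gamma_h=\frac1W\int U\big[H,W|\xi_{h,y}|\big]dy .$$
Let $\widehat\psi_h$ be $T_h$ clipped to $[0,2]$. The statistic $V_h=C_G(\widehat\Gamma_h)_+$ estimates a bound on its approximation error. Our estimator $\widehat\psi$ is the one that Lemma 2.2 selects over $h\in\{2^{-j}:0\le j\le2\log_2n\}$.

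**Theorem 3.1.** Assume (A1)–(A3). Fix $\gamma\in(0,1/2)$, and take $c_0$ small enough in terms of $\gamma,\varepsilon,K$. Put
$$v_h(y)=\mathbb P|\xi_{h,y}|,\qquad \Gamma_h=\int\min\Big\{v_h(y),\sqrt{\frac{v_h(y)}{h^d\,n\log n}}\Big\}dy,$$
and $R_n=\sum_a\|\widehat\pi_a-\pi_a\|\|\widehat\nu_a-\nu_a\|$. Then, with constants that do not depend on $\mathbb P$ or $\widehat\eta$,
$$\|\widehat\psi_h-\psi\|\lesssim\Gamma_h+\|K_h*\theta-\theta\|_{L_1}+R_n+n^{-1/2+\gamma}$$
for every $h>0$. With $h,h'$ ranging over the grid,
$$\|\widehat\psi-\psi\|\lesssim\min_h\Big\{\Gamma_h+\max_{h'\le h}\|K_{h'}*\theta-\theta\|_{L_1}\Big\}+R_n+n^{-1/2+\gamma}.$$

If $\int\sqrt{v_h}$ is bounded, then $\Gamma_h\lesssim(h^dn\log n)^{-1/2}$. The corresponding term in KKK's Theorem 4.1 is $(h^dn)^{-1/2}$.

### 3.2 Risk Bounds

For $m>0$, let $\mathcal M_m$ be the model in which
$$[p_a]_1\le L,\qquad \int|y|^mp_a(y)\,dy\le M,\qquad\int|y|^m\bar p_a(y)\,dy\le M\qquad(a=0,1).$$
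This is the class of KKK's Corollary 4.1, with a moment condition on the true and fitted marginals. The densities may be unbounded and may vanish. Define
$$\rho_n=\begin{cases}(n\log n)^{-\frac{\beta}{2\beta+d}},&m>d,\\[2pt] n^{-\frac{\beta}{2\beta+d}},&m=d,\\[2pt] (n\log n)^{-\frac{\beta m}{\beta m+\beta d+md}},&m<d.\end{cases}$$

**Theorem 3.2.** (a) Assume (A1), and take $\gamma<d/(4\ell_0+4+2d)$. Then
$$\sup_{\mathcal M_m}\|\widehat\psi-\psi\|\lesssim\rho_n+\delta_\pi\delta_\nu .$$

(b) Suppose that $L$ and $M$ exceed a constant depending on $\beta,d$, and that $\delta_\nu\ge\rho_n$. Then, for all large $n$,
$$\mathcal R_n(\mathcal M_m)\asymp\rho_n+\delta_\pi\delta_\nu .$$

The estimator does not depend on $\beta\in(0,\ell_0+1]$, or on $L,m,M,\delta_\pi,\delta_\nu$. The condition $\delta_\nu\ge\rho_n$ excludes only the case in which the supplied conditional densities are already more accurate than the target rate.

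**Remark 3.1.** A tail condition cannot be avoided. Our proof of the lower bound $\rho_n$ uses randomized experiments in which KKK's remainder is $O(n^{-1/2})$. Taking $m<d$ therefore shows that their Corollary 4.1 cannot hold uniformly over the Nikol'ski class on $\mathbb R^d$. Its proof bounds $\int\sqrt{p_a}$ by one, which is valid on a support of unit volume but not in general.

## 4 Density Effect under Stronger Smoothness

The risk in Theorem 3.2 has the form that is usual in doubly robust estimation. It is the oracle rate, by which we mean the risk with a known propensity score, plus the product $\delta$. We now show that this form can fail for the density effect.

Let $\mathcal B_q$ be the model in which $p_a$ is supported in $[0,1]^d$, $[p_a]_q\le L$, and $p_a,\bar p_a\le M$.

### 4.1 Proposed Estimator

Put $\lambda=8^{1/\beta}$ and $t_*=\lambda^{-d}/2$. For $0\le t\le t_*$, define the kernel
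$$K^t(u)=(1-t)\sum_{j\ge0}t^j\lambda^{jd}K(\lambda^ju).$$
It satisfies $\|K^t\|_{L_\infty}\le2\|K\|_{L_\infty}$ and $\|K^t\|_{L_1}\le\|K\|_{L_1}$. Formally, $t=1$ corresponds to no smoothing. We reach that value by Richardson extrapolation.

For integers $1\le s\le s_n=1+\lfloor c_0\log n\rfloor$, put
$$r_{n,s}=r_ns^{-d/(2\beta+d)},\qquad h_s=(s^2/N)^{1/(2\beta+d)},\qquad\Omega_s=c_0/r_{n,s}.$$
These choices give
$$h_s^\beta=s\,r_{n,s},\qquad Nh_s^dr_{n,s}^2=1.\tag{2}$$
Let $\xi^t_{h,y}$ be (1) with kernel $K^t$, and let $t_l=t_*l/s$ for $0\le l<s$. Define
$$T^{(s)}=\sum_{l=0}^{s-1}\frac{a_l}{\Omega_s}\int_{[0,1]^d}U\big[g,\Omega_s\xi^{t_l}_{h_s,y}\big]dy,\qquad a_l=\prod_{j\ne l}\frac{1-t_j}{t_l-t_j}.$$
Clip each $T^{(s)}$ to $[0,2]$. Let $\widehat\psi^{\,ex}$ be the value that Lemma 2.2 selects with $V_s=4/\Omega_s$.

### 4.2 Risk Bounds

**Theorem 4.1.** For $q\in[1,\infty]$, put
$$\kappa=\min\Big\{q,\ \log n,\ \log\Big(e+\frac{r_n}{\delta_\pi\delta_\nu}\Big)\Big\},$$
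where the last entry is infinite if $\delta_\pi\delta_\nu=0$.

(a) Assume (A1), and take $c_0$ small enough in terms of $\beta,d,L,M,\varepsilon,K$. Then
$$\sup_{\mathcal B_q}\|\widehat\psi^{\,ex}-\psi\|\lesssim r_n\kappa^{-d/(2\beta+d)}+\delta_\pi\delta_\nu .$$

(b) Suppose that $L$ and $M$ exceed a constant depending on $\beta,d$, and that $\delta_\nu\ge r_n$. Then, for all large $n$ and uniformly in $q,\delta_\pi,\delta_\nu$,
$$\mathcal R_n(\mathcal B_q)\asymp r_n\kappa^{-d/(2\beta+d)}+\delta_\pi\delta_\nu .$$

The estimator does not depend on $q,\delta_\pi$ or $\delta_\nu$. For each fixed finite $q$, the risk is of order $r_n+\delta$. For $q=\infty$, the oracle rate is $r_n(\log n)^{-d/(2\beta+d)}$, and attaining it requires $\kappa\asymp\log n$. This gives the following.

**Corollary 4.1.** Under the conditions of Theorem 4.1(b), the minimax risk over $\mathcal B_\infty$ has the order of the oracle rate if and only if
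$$\delta_\pi\delta_\nu=O\big(n^{-\frac{\beta}{2\beta+d}-c}\big)\quad\text{for some }c>0 .$$

For example, let $\delta$ be the oracle rate divided by $(\log n)^{100}$. The minimax risk is then of order $r_n(\log\log n)^{-d/(2\beta+d)}$, which is of larger order than the oracle rate plus $\delta$. The reason is that Hölder smoothness helps by excluding rare tall spikes from the densities. A small amount of undetected confounding can put such spikes back into the observed outcome law.

## 5 Discussion

We have found the minimax risk of the density effect, up to constants, when the nuisance estimates are black boxes. It depends on the tails of the outcome through an elbow at $m=d$. Under Hölder smoothness it also depends on nuisance errors far below the oracle rate.

Several questions remain. If the nuisance functions are smooth in the covariates, higher-order corrections may improve on $\delta_\pi\delta_\nu$, and our lower bounds do not cover such models. We have treated heavy tails only for $q=1$. Finally, we have not optimized constants or studied the estimators numerically.

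# Supplementary Materials

## A Notation and Useful Lemmas

Constants $C$ may change from line to line. They do not depend on $n,h,q,s,\delta_\pi,\delta_\nu$ or on the constants $c_0,c_1,s_0$ that we choose. We often use the bound $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$.

Under (A1), Taylor's formula and Minkowski's inequality give the standard estimate
$$\|K_h*f-f\|_{L_q}\le C[f]_qh^\beta.\tag{A.1}$$

Fix a smooth density $\chi$ on $\mathbb R^d$ that is supported in $[0,1]^d$ and equals one on $Q=[1/4,3/4]^d$. Given non-overlapping cubes $y_k+[0,h]^d$, $k=1,\dots,J$, put $\phi_k=h^{-d}\chi((\cdot-y_k)/h)$. Then
$$\Big[\sum_k\Delta_k\phi_k\Big]_q\le Ch^{-\beta}\Big(h^d\sum_k|h^{-d}\Delta_k|^q\Big)^{1/q}.\tag{A.2}$$
Indeed, the derivatives of order $j\le\ell+1$ have $L_q$ norm at most $Ch^{-j}$ times the last factor. Using $j=\ell$ and $j=\ell+1$, the claim follows from $\min(1,\|t\|_1/h)\le(\|t\|_1/h)^{\beta-\ell}$.

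### A.1 Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* (a) By Cauchy's inequalities, the derivatives of $F$ of order $j$ at zero are $O(R^j)$ for some $R$. On the torus $\{|w_1|=\dots=|w_r|=2R\}$, let $\mu$ have density $\sum_\alpha D^\alpha F(0)w^{-\alpha}$ with respect to the uniform law. Then $F(z)=\int e^{w\cdot z}\mu(dw)$, and so
$$U[F,\xi]=\int U_w\,\mu(dw),\qquad U_w=\prod_i\{1+w\cdot\xi(Z_i)/\bar n\}.$$
The Poisson identity $\mathbb E\prod_if(Z_i)=\exp\{\bar n\,\mathbb P(f-1)\}$ gives
$$\mathbb EU_w=e^{w\cdot\mathbb P\xi},\qquad\mathbb E\,U_w\overline{U_{w'}}=\exp\{(w+\overline{w'})\cdot\mathbb P\xi+w^\top\Sigma\overline{w'}\}.$$
The variables $\exp\{w\cdot(\mathbb P\xi+\Sigma^{1/2}\zeta)\}$ have the same mixed moments. Integrating in $w$ and $w'$ proves (a).

(b) Since $F(0)=0$, we may replace $U_w$ by $U_w-1$. Hence $\int|U[F,W\xi_y]|\,dy$ is at most exponential in $\tilde n$. This justifies Fubini's theorem and shows that $T$ is square integrable.

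The Poincaré inequality for Poisson processes (Last and Penrose, 2017, Chapter 18) states that
$$\operatorname{var}T\le\bar n\int\mathbb E(D_zT)^2d\mathbb P(z),$$
where $D_zT$ is the change in $T$ when the point $z$ is added to the sample. Here
$$D_zT=\bar n^{-1}\int\sum_j\xi_{y,j}(z)\,U[\partial_jF,W\xi_y]\,dy .$$
Minkowski's integral inequality completes the proof. ∎

*Proof of Lemma 2.2.* We have $E_i\le2B_i$. Also
$$|\widehat\psi_{\hat\imath}-\widehat\psi_i|\le E_i+E_{\hat\imath}+V_i+V_{\hat\imath}\le2(E_i+V_i).$$
Now add the bound $|\widehat\psi_i-\psi|\le V_i+B_i$. ∎

### A.2 Two priors

**Lemma A.1.** There are absolute constants $C,c_*>0$ such that, for every integer $s\ge1$, there are even densities $\varphi_\pm$ on $\mathbb R$ with the following properties.

(a) $\mathbb E_+u^2=\mathbb E_-u^2=:e_2$ and $\mathbb E_\pm u^4\le C$. The means $e_\pm=\mathbb E_\pm|u|$ satisfy $e_--e_+\ge c_*$.

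(b) $\mathbb E_\pm|u|^r\le C(4s)^r$ for $0\le r\le2s$, and $\mathbb E_\pm\{u^2\mathbb 1(|u|>t)\}\le C(4s/t)^{2s}$ for $t>0$.

(c) For $x\in\mathbb R$ and $\tau>0$, the two mixtures of $\mathrm{Poisson}((x+\tau u)^2)$ are within total variation distance $Ce^{-1/(8\tau^2)}$.

*Proof.* Put
$$\varphi(u)=\operatorname{sinc}^6(u/12)\operatorname{sinc}^{2s}(u/(4s)),\qquad I=\int\varphi,\qquad\varphi_\pm(u)=\frac{\varphi(u)(1\pm\cos2u)}I .$$
Since $\varphi\ge1/2$ on $[-1,1]$, we have $1\le I\le C$. The Fourier transform of $\varphi$ is nonnegative and supported in $[-1,1]$, so both $\varphi_\pm$ are densities. The fourth moment bound and (b) follow from
$$\varphi_\pm(u)\le2\operatorname{sinc}^6(u/12)\min\{1,(4s/|u|)^{2s}\}.$$

The Fourier transform $\widehat f$ of $f=\varphi_+-\varphi_-$ is nonnegative and supported in $1\le|\omega|\le3$. Its integral is $2\pi f(0)=4\pi/I$. It vanishes near zero, so the second moments agree. From $|u|=\pi^{-1}\int(1-\cos\omega u)\omega^{-2}d\omega$ we get
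$$e_--e_+=\frac1\pi\int\frac{\widehat f(\omega)}{\omega^2}d\omega\ge\frac4{9I}.$$

For (c), the entire functions $P_j(z)=e^{-z^2}z^{2j}/j!$ satisfy $\sum_j|P_j(z)|=e^{2(\operatorname{Im}z)^2}$. The two mixture probabilities at $j$ differ by
$$I^{-1}\sum_\pm\int P_j(x+\tau u)\varphi(u)e^{\pm2iu}du .$$
Shift the contours to $\operatorname{Im}u=\pm t$. This is allowed because $|\varphi(u\pm it)|\le Ce^t(1+|u|)^{-6}$ for real $u$ and $t\ge0$. Summing absolute values over $j$ gives at most $Ce^{2\tau^2t^2-t}$. Take $t=1/(4\tau^2)$. ∎

### A.3 Hiding a perturbation by confounding

Each lower bound fixes a density $p^\circ$ and uses $\widehat\pi_a=1/2$ and $\widehat\nu_a(\cdot\mid x)=p^\circ$. For $f\ge0$, let $\mathbb Q_f$ be the measure with density
$$\mathbb 1(x\in[0,1]^{d_X})\,\{af(y)+(1-a)p^\circ(y)\}/2 .$$
When $f$ is a density, this is a randomized experiment.

Say that a density $p$ *mimics* a density $\tilde p$ if $\mathbb Q_{\tilde p}^n$ is within total variation distance $0.01$ of a mixture of laws $\mathbb P^n$, where each $\mathbb P$ satisfies (C1)–(C3), (A4), $p_1=p$ and $p_0=p^\circ$. If $\|p-p^\circ\|_{L_1}\le\delta_\nu$, then $p$ mimics itself. Call $p$ *admissible* if $p_1=p$ and $p_0=\bar p_0=\bar p_1=p^\circ$ meet the conditions that the model places on the marginals.

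**Lemma A.2.** Let $p$ be a density with $\|p-p^\circ\|_{L_1}\le\delta_\nu/2$. Suppose that
$$\int b=0,\qquad|b|\le\frac p{64},\qquad\|b\|_{L_1}\le\frac{\delta_\pi\delta_\nu}{64},\qquad\int\frac{b^2}p\le\frac{\delta_\pi^2}{64}.$$
Then $p$ mimics $p+b$.

*Proof.* We may assume $B=\|b\|_{L_1}>0$. Put $\tau_0=\delta_\pi/4$. Enumerate by $k\ge1$ the non-null sets of the form
$$\mathcal E_k=\{2^{-j_k-1}<\iota_kb/p\le2^{-j_k}\},\qquad \iota_k=\pm1,\quad j_k\ge6 .$$
Define
$$B_k=\int_{\mathcal E_k}|b|,\qquad\tau_k=\tau_0+8\cdot2^{-j_k}\le\frac12,\qquad\vartheta_k=\frac{B_k\tau_0^2}{8B\tau_k^2},\qquad\varrho_k=\frac{B_k}{\tau_k}+\vartheta_k .$$
We divide the population into types. Each type has a propensity score and a sub-density for $Y^1$, whose mass is the probability of that type.

| Type | Sub-density of $Y^1$ | Mass | $\pi_1$ |
|---|---|---|---|
| $k$ | $f_k=\lvert b\rvert\mathbb 1_{\mathcal E_k}/\tau_k+\vartheta_kp$ | $\varrho_k$ | $(1+\iota_k\tau_k)/2$ |
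| $k'$ | $\varrho_kp$ | $\varrho_k$ | $(1-\iota_k\tau_k)/2$ |
| $0$ | $f_0=p-\sum_{k\ge1}(f_k+\varrho_kp)$ | $\varrho_0$ | $1/2$ |

Here $f_0\ge p(1-\frac18-\frac14-B/\tau_0)\ge p/2$, so $\varrho_0\ge1/2$. In every type, let $Y^0$ have density $p^\circ$, and draw $A$ independently of the potential outcomes.

The marginal density of $Y^1$ is $p$. The sub-density of the treated outcomes is
$$\frac p2+\frac12\sum_{k\ge1}\iota_k\tau_k(f_k-\varrho_kp)=\frac p2+\frac12\sum_{k\ge1}\iota_k(|b|\mathbb 1_{\mathcal E_k}-B_kp)=\frac{p+b}2 .$$

We check (A4). First,
$$\|\pi_1-\tfrac12\|^2=\frac12\sum_{k\ge1}\varrho_k\tau_k^2\le\frac12\Big(B\tau_0+16\int\frac{b^2}p+\frac{\tau_0^2}8\Big)\le\delta_\pi^2 .$$
Next, $\|f_k-\varrho_kp\|_{L_1}\le2B_k/\tau_k$ for $k\ge1$, and $\|f_0-\varrho_0p\|_{L_1}\le2B/\tau_0$. Therefore
$$\|\nu_1-p\|^2=\sum_{k\ge0}\frac{\|f_k-\varrho_kp\|_{L_1}^2}{\varrho_k}\le\sum_{k\ge1}\frac{4B_k^2}{\tau_k^2\vartheta_k}+\frac{8B^2}{\tau_0^2}=\frac{40B^2}{\tau_0^2}\le\frac{\delta_\nu^2}4 .$$
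Hence $\|\nu_1-\widehat\nu_1\|\le\delta_\nu$.

It remains to make the type a function of $X$. Partition $[0,1)$ into intervals whose lengths are the type probabilities. Let $X$ be uniform and $D=100n^2$. Given shifts $o_1,\dots,o_D$, assign to $x$ the type whose interval contains the fractional part of $Dx_1+o_{\lceil Dx_1\rceil}$. Every choice of shifts gives the required type probabilities.

Now mix over independent uniform shifts. With probability at least $0.99$, the $n$ covariates have distinct values of $\lceil Dx_1\rceil$. Given any such covariates, the types are independent with the stated probabilities. The pairs $(A_i,Y_i)$ then have the same conditional law as under $\mathbb Q^n_{p+b}$. ∎

### A.4 A general lower bound

Suppose that the bumps $\phi_k$ and weights $w_k$ satisfy, for a constant $c_2>0$,
$$\sum_kw_k\phi_k\le p^\circ/2,\qquad w_k\ge c_2/N,\qquad S:=\sum_k\sqrt{w_k}\to\infty.\tag{A.3}$$
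For $\sigma=c_1N^{-1/2}$ and $u\in\mathbb R^J$, put
$$\Delta_k=(\sqrt{w_k}+\sigma u_k)^2-w_k,\qquad\bar\Delta=\sum_k\Delta_k,\qquad\tilde p_u=(1-\bar\Delta)p^\circ+\sum_k\Delta_k\phi_k .$$
The two priors draw the $u_k$ independently from $\varphi_+$ or from $\varphi_-$.

**Lemma A.3.** For small $c_1$ and large $n$, there are events $\mathcal T_\pm$, each of probability at least $0.99$ under its prior, with the following properties.

(a) On $\mathcal T_\pm$, the function $\tilde p_u$ is a density and $\sum_k|\Delta_k|\le C\sigma S\le1/4$.

(b) Suppose that under each prior, with probability at least $0.9$, the event $\mathcal T_\pm$ holds and some admissible $p_u$ with $\|p_u-\tilde p_u\|_{L_1}\le c_*\sigma S/4$ mimics $\tilde p_u$. Then the minimax risk is at least $c_*\sigma S/4$.

*Proof.* By (A.3), we have $\sum_kw_k\le1/2$, $J\le CN$, $\sigma\le Cc_1\sqrt{w_k}$ and $\sigma S\le Cc_1$. Let $\mathcal T_\pm$ be the event that
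$$\Big|\sum_k\sqrt{w_k}\,u_k\Big|+\Big|\sum_k\sqrt{w_k}(|u_k|-e_\pm)\Big|+\sigma\Big|\sum_k(u_k^2-e_2)\Big|\le C .$$
Chebyshev's inequality gives the required probability for a large $C$.

Put $\Delta_*=J\sigma^2e_2\le Cc_1\sigma S$. Since $\Delta_k=2\sigma\sqrt{w_k}u_k+\sigma^2u_k^2$, on $\mathcal T_\pm$ we have
$$|\bar\Delta-\Delta_*|\le C\sigma,\qquad\Big|\sum_k|\Delta_k|-2e_\pm\sigma S\Big|+|\bar\Delta|\le C(c_1\sigma S+\sigma).$$
Together with $\Delta_k\ge-w_k$, this proves (a). For small $c_1$ and large $n$, it also gives
$$\big|\|\tilde p_u-p^\circ\|_{L_1}-2e_\pm\sigma S\big|\le c_*\sigma S/4.\tag{A.4}$$

For (b), define
$$p^*_u=\Big\{(1-\Delta_*)p^\circ-\sum_kw_k\phi_k\Big\}+\sum_k(\sqrt{w_k}+\sigma u_k)^2\phi_k .$$
The term in braces is at least $p^\circ/4$ and does not depend on $u$. Let $\Pi_u$ be the law of the Poisson process with intensity $2n\mathbb Q_{p_u^*}$. This process can be generated, without knowing $u$, from independent Poisson counts with means $n(\sqrt{w_k}+\sigma u_k)^2$. Apply Lemma A.1(c) with $\tau^2=c_1^2/\log n$. The two mixtures of $\Pi_u$ are then within total variation distance
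$$CJn^{-1/(8c_1^2)}=o(1).\tag{A.5}$$

On $\mathcal T_\pm$, the squared Hellinger distance between $\Pi_u$ and the process with intensity $2n\mathbb Q_{\tilde p_u}$ is at most
$$n\int\frac{(\tilde p_u-p_u^*)^2}{p_u^*}\le4n(\bar\Delta-\Delta_*)^2=o(1).$$
The latter process has at least $n$ points with probability $1-o(1)$. So $n$ randomly chosen points of $\Pi_u$ have a law within $o(1)$ of $\mathbb Q_{\tilde p_u}^n$.

Suppose that some $\widetilde\psi$ has maximum risk below $c_*\sigma S/4$. Apply it to these $n$ points, and choose the prior $\varphi_-$ if $\widetilde\psi>(e_++e_-)\sigma S$. Consider any $u$ as in (b). By (A.4), under each law in the mimicking mixture, this test errs only if $|\widetilde\psi-\psi|\ge c_*\sigma S/2$. That event has probability at most $1/4$. Each of the two error probabilities is therefore at most $0.1+0.01+0.25+o(1)$, which contradicts (A.5). ∎

## B Proofs for Section 3

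### B.1 Proof of Lemma 3.1

We have $|k(z)|\le Ce^{|\operatorname{Im}z|}(1+|z|)^{-4}$. Integration by parts gives
$$\partial_1\Phi(z)=\iint2x_1\operatorname{sgn}(x_1^2-x_2^2)\,k(z_1-x_1)k(z_2-x_2)\,dx .$$
Hence $|\partial_1\Phi(z)|\le C(1+|z_1|)e^{|\operatorname{Im}z_1|+|\operatorname{Im}z_2|}$. Since $\partial_1G(z_1^2,z_2^2)=\partial_1\Phi(z)/(2z_1)$, the bound in (b) holds for $|z_1|\ge1$. The maximum principle extends it to $|z_1|<1$, and $\partial_2G$ is symmetric. The bound for $H'$ follows from $H'(z^2)=\pi^{-1}\int_0^1\operatorname{sinc}(\omega z)\,d\omega$.

For real $x$,
$$g(x)=\frac2\pi|x|\int_0^{|x|}\frac{1-\cos t}{t^2}dt\asymp\min(x^2,|x|).$$
This gives the order of $H$.

Since $k$ has a finite second moment, $\big|\Phi(x)-|x_1^2-x_2^2|\big|\le C(1+|x_1|+|x_2|)$ on $\mathbb R^2$. This proves (a) when $a+b\ge1$. By (b), $G$ is Lipschitz on $[0,\infty)^2$. As $G(0,0)=0$, this proves (a) when $a+b\le1$. ∎

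### B.2 Proof of Theorem 3.1

From (1), $|\xi_{h,y}|\le\varepsilon^{-1}\{|K_h(y-Y)|+\sum_a|\widehat\mu_{a,y}(X)|\}$. Hence
$$|\xi_{h,y}|\le Ch^{-d},\qquad\int|\xi_{h,y}|\,dy\le C,\qquad v_h\le C|K_h|*\sum_a(p_a+\bar p_a).\tag{B.1}$$

**Bias.** By iterated expectation, $\mathbb P\xi_{h,\cdot}=K_h*(\theta+b)$, where
$$b(y)=\sum_a(2a-1)\,\mathbb P\Big[\Big(1-\frac{\pi_a(X)}{\widehat\pi_a(X)}\Big)\{\widehat\nu_a(y\mid X)-\nu_a(y\mid X)\}\Big].$$
The Cauchy–Schwarz inequality gives $\|b\|_{L_1}\le R_n/\varepsilon$, and so
$$\|\mathbb P\xi_{h,\cdot}-K_h*\theta\|_{L_1}\le\|K\|_{L_1}R_n/\varepsilon.\tag{B.2}$$
Lemmas 2.1 and 3.1(a) now yield
$$|\mathbb ET_h-\psi|\le C_G\mathbb E\widehat\Gamma_h+\|K_h*\theta-\theta\|_{L_1}+CR_n,\qquad\mathbb E\widehat\Gamma_h=\frac1W\int H(Wv_h)\lesssim\Gamma_h.\tag{B.3}$$

**Variance.** Fix $y$, and apply Lemma 2.1(a) to $W(\xi^+_{h,y},\xi^-_{h,y})$. Denote its mean by $(x_1,x_2)$. Because $\xi^+\xi^-=0$, the matrix $\Sigma$ is diagonal. By (B.1),
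$$\Sigma_{jj}\le CWh^{-d}x_j/n=Cc_0x_j\log n .$$
Let $z_j$ be a square root of $x_j+\Sigma_{jj}^{1/2}\zeta_j$ with nonnegative real part. If $x_j=0$, then $z_j=0$. Otherwise,
$$|\operatorname{Im}z_j|\le|z_j-\sqrt{x_j}|=\frac{|z_j^2-x_j|}{|z_j+\sqrt{x_j}|}\le\sqrt{Cc_0\log n}\,|\zeta_j| .$$
Also $\mathbb Ee^{2t|\zeta_j|}\le e^{2t^2}\mathbb Ee^{|\zeta_j|^2/2}=2e^{2t^2}$. By Lemma 3.1(b), it follows that
$$\mathbb E\,U[\partial_jG,W(\xi^+_{h,y},\xi^-_{h,y})]^2\le Cn^{Cc_0}.$$
Lemma 2.1(b) then gives $\operatorname{var}T_h\le Cn^{-1+\gamma}$ for small $c_0$. The same argument with $H$ gives $\operatorname{var}\widehat\Gamma_h\le Cn^{-1+\gamma}$. Clipping cannot increase the error, so the first claim follows.

**Selection.** Let $\Xi$ be the maximum over the grid of $|T_h-\mathbb ET_h|+C_G|\widehat\Gamma_h-\mathbb E\widehat\Gamma_h|$. Then $\mathbb E\Xi^2\le Cn^{-1+\gamma}\log n$. By (B.3), Lemma 2.2 applies with
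$$B_h=\max_{h'\le h}\|K_{h'}*\theta-\theta\|_{L_1}+CR_n+\Xi .$$
Since $V_h\lesssim\Gamma_h+\Xi$, the second claim follows. ∎

### B.3 Proof of Theorem 3.2

Take a dyadic $h\asymp\rho_n^{1/\beta}$ in the grid. The definition of $\rho_n$ gives
$$\rho_n\asymp\begin{cases}(Nh^d)^{-1/2},&m>d,\\ (nh^d)^{-1/2},&m=d,\\ (Nh^d)^{-m/(m+d)},&m<d.\end{cases}\tag{B.4}$$

**Upper bound.** By (B.1), $\int(1+|y|)^mv_h(y)\,dy\le C$. Split $\Gamma_h$ at $|y|=R$, and apply the Cauchy–Schwarz inequality to the inner part:
$$\Gamma_h\le CR^{-m}+C(Nh^d)^{-1/2}\Big\{\int_{|y|\le R}(1+|y|)^{-m}dy\Big\}^{1/2}.$$
Take $R=\infty$ if $m>d$, and $R=2+(Nh^d)^{1/(m+d)}$ otherwise. Then $\Gamma_h\lesssim\rho_n$ by (B.4).

By (A.1), the smoothing bias is $O(\rho_n)$. Also $R_n\le2\delta$, and $n^{-1/2+\gamma}\lesssim\rho_n$ because $\beta\le\ell_0+1$. Theorem 3.1 proves (a).

**Lower bound $\delta$.** Take $p^\circ=\chi$. Fix a nonzero smooth $b_0$ supported in $Q$ with integral zero, and put $b=c\delta b_0$. For a small constant $c$, the density $p=\chi-b$ is admissible, and by Lemma A.2 it mimics $\chi$.

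The effect is zero under $\mathbb Q_\chi$, and it equals $\|b\|_{L_1}\asymp\delta$ under every law in the mimicking mixture. These two hypotheses are within total variation distance $0.01$, so $\mathcal R_n\gtrsim\delta$. The argument applies equally to $\mathcal B_q$, uniformly in $q$.

**Lower bound $\rho_n$.** Let
$$p^\circ=\Big(1-\sum_j\omega_j\Big)\chi+\sum_j\omega_jR_j^{-d}\chi(\cdot/R_j),$$
with the following radii and weights.

- If $m>d$, use one term, with $R_1=1$ and $\omega_1=1$.
- If $m=d$, use $R_j=4^j$ and $\omega_j=R_j^{-d}/j_n$ for $1\le j\le j_n$. Here $j_n\asymp\log n$ is the largest integer with $j_n4^{2dj_n}\le Nh^d$.
- If $m<d$, use one term, with $R_1=\lceil(Nh^d)^{1/(m+d)}\rceil$ and $\omega_1=R_1^{-m}$.

In each case $[p^\circ]_1\le[\chi]_1$ and $\int|y|^mp^\circ\le2$.

The cubes $R_jQ$ are disjoint. Tile them by cubes of side $h$, and give each tile of $R_jQ$ the weight $w_k=\omega_j(h/R_j)^d/(2\|\chi\|_{L_\infty})$. Then $w_k\gtrsim1/N$, and by (B.4),
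$$\frac S{\sqrt N}\asymp(Nh^d)^{-1/2}\sum_j(\omega_jR_j^d)^{1/2}\asymp\rho_n .$$
Thus (A.3) holds and $\sigma S\asymp c_1\rho_n$.

Apply Lemma A.3 with $s=1$ and $p_u=\tilde p_u$. On $\mathcal T_\pm$, part (a) and (A.2) give, for small $c_1$,
$$[\tilde p_u]_1\le2[\chi]_1+Cc_1\le L,\qquad\|\tilde p_u-p^\circ\|_{L_1}\le Cc_1\rho_n\le\delta_\nu .$$
Moreover $\mathbb E_\pm|\Delta_k|\le Cc_1w_k$. Hence
$$\mathbb E_\pm\sum_k|\Delta_k|\int|y|^m\phi_k\le Cc_1\int|y|^mp^\circ\le Cc_1 .$$
For small $c_1$, this sum is at most one with probability at least $0.99$. When that event and $\mathcal T_\pm$ both hold, $\int|y|^m\tilde p_u\le4\le M$. So with probability at least $0.98$, the density $\tilde p_u$ is admissible and mimics itself. Lemma A.3(b) gives $\mathcal R_n\gtrsim\rho_n$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1(a)

Write $h=h_s$, $\Omega=\Omega_s$ and $g_\Omega(x)=g(\Omega x)/\Omega$. The integral defining $g$ and the boundedness of the sine integral give, for real $x$ and $k\ge1$,
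$$0\le|x|-g_\Omega(x)\le\frac4{\pi\Omega},\qquad|g_\Omega^{(k)}(x)|\le2\Omega^{k-1}.\tag{C.1}$$
Since $|g''(z)|\le e^{|\operatorname{Im}z|}$, we also have $|g'(z)|\le2e^{|\operatorname{Im}z|}$. With $\Lambda=2e/t_*$, the extrapolation weights satisfy
$$\sum_l|a_l|\le\sum_l\frac{(s/t_*)^{s-1}}{l!\,(s-1-l)!}=\frac{(2s/t_*)^{s-1}}{(s-1)!}\le\Lambda^{s-1}.\tag{C.2}$$

**Extrapolation error.** Let $s\le q$. For $j\ge1$, put
$$D_j=K_{h\lambda^{-j}}*\theta-K_{h\lambda^{-j+1}}*\theta,\qquad\bar D=\sum_{j\ge1}4^j|D_j| .$$
By (A.1), $\|D_j\|_{L_q}\le Ch^\beta8^{-j}$, so $\|\bar D\|_{L_q}\le Ch^\beta$. For almost every $y$, the series
$$\theta_z(y)=K_h*\theta(y)+\sum_{j\ge1}z^jD_j(y)$$
converges absolutely on $|z|\le4$. It equals $\theta(y)$ at $z=1$, and it equals $K_h^t*\theta(y)$ at $z=t\in[0,t_*]$.

Fix such a $y$, and let $F(t)=g_\Omega(\theta_t(y))$. For $t\in[0,1]$,
$$F(t+z)=\sum_{k\ge0}\frac{g_\Omega^{(k)}(\theta_t)}{k!}(\theta_{t+z}-\theta_t)^k .$$
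Only the terms with $1\le k\le s$ contribute to the coefficient of $z^s$. On $|z|=3$ we have $|\theta_{t+z}-\theta_t|\le2\bar D$. Cauchy's inequality and (C.1) therefore give
$$\frac{|F^{(s)}(t)|}{s!}\le\frac2\Omega\,3^{-s}\sum_{k=1}^s\frac{(2\Omega\bar D(y))^k}{k!}.$$
By the Lagrange remainder formula, the right side also bounds $|F(1)-\sum_la_lF(t_l)|$.

For $k\le s\le q$, we have $\int_{[0,1]^d}\bar D^k\le(Ch^\beta)^k$. Also $\Omega h^\beta=c_0s$ by (2). Hence, for small $c_0$,
$$\int_{[0,1]^d}\Big|g_\Omega(\theta)-\sum_la_lg_\Omega(\theta_{t_l})\Big|\le\frac2\Omega3^{-s}e^{Cc_0s}\le\frac2\Omega .$$
The function $g_\Omega$ is 2-Lipschitz, and (B.1) and (B.2) hold uniformly for the kernels $K^t$. Combining the last display with Lemma 2.1, (C.1) and (C.2) gives
$$|\mathbb ET^{(s)}-\psi|\le V_s+C\Lambda^{s-1}\delta\qquad(s\le q).\tag{C.3}$$

**Variance.** By (B.1) and $p_a,\bar p_a\le M$, we have $\mathbb P(\xi^t_{h,y})^2\le Ch^{-d}$. By (2), it follows that $\Omega^2\mathbb P(\xi^t_{h,y})^2/\bar n\le Cc_0^2\log n$. Lemma 2.1, the bound on $g'$ and (C.2) give, for $s\le s_n$,
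$$\operatorname{var}T^{(s)}\le C\Lambda^{2(s-1)}n^{-1+Cc_0^2}\le Cn^{-1+Cc_0}.$$
Since $\beta/(2\beta+d)<1/2$, for small $c_0$ the variable $\Xi=\max_{s\le s_n}|T^{(s)}-\mathbb ET^{(s)}|$ satisfies $\|\Xi\|\lesssim r_{n,s_n}$.

**Selection.** By (C.3), Lemma 2.2 applies with $B_s=C\Lambda^{s-1}\delta+\Xi$ for $s\le q$ and $B_s=\infty$ otherwise. It gives
$$\|\widehat\psi^{\,ex}-\psi\|\lesssim\min_{s\le\min(q,s_n)}\big(r_{n,s}+\Lambda^{s-1}\delta\big).$$
Take
$$s=\min\Big\{\lfloor q\rfloor,\ s_n,\ 1+\Big\lfloor\frac{\log_+(r_n/\delta)}{\log(2\Lambda)}\Big\rfloor\Big\}\asymp\kappa .$$
If $s=1$, the second term is $\delta$. Otherwise it is at most $2^{1-s}r_n\le r_{n,s}$. ∎

### C.2 Proof of Theorem 4.1(b)

Section B.3 gives $\mathcal R_n\gtrsim\delta$. For the other term, let $s_0$ be a large fixed integer and put
$$s=s_0+\big\lceil\min\{q,\ \log_2N,\ \log_2(1+r_n/\delta)\}\big\rceil\asymp\kappa .$$
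Define $h_s$ and $r_{n,s}$ by the formulas of Section 4.1. Take $p^\circ=\chi$ and a dyadic $h\in[h_s/2,h_s]$. Tile $Q$ by cubes of side $h$, each with weight $w_k=h^d/(2\|\chi\|_{L_\infty})$. Then (A.3) holds, and by (2),
$$\sigma S\asymp\sigma/\sqrt{w_k}\asymp c_1r_{n,s}.$$
It suffices to verify the hypothesis of Lemma A.3(b) for the priors with this $s$. We work on $\mathcal T_\pm$.

By Lemma A.1(b), the probability that $\max_k|u_k|>r_n^{-1/2}$ is at most $CN(4s\sqrt{r_n})^{2s}$. Since $s_0\le s\lesssim\log n$, this tends to zero when $s_0>(2\beta+d)/\beta$. Outside that event,
$$|h^{-d}\Delta_k|\le Cc_1r_{n,s}|u_k|=o(1)\quad\text{uniformly in }k.\tag{C.4}$$

Let $u'$ be any vector obtained from $u$ by setting some coordinates to zero. For small $c_1$ and large $n$, the function $\tilde p_{u'}$ is a density with
$$\chi/2\le\tilde p_{u'}\le2\chi,\qquad\|\tilde p_{u'}-\chi\|_{L_1}\le Cc_1r_n\le\delta_\nu/2 .$$
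By (A.2), (C.4) and (2),
$$[\tilde p_{u'}]_q\le2[\chi]_q+\frac{Cc_1}s\Big(h^d\sum_k|u'_k|^q\Big)^{1/q}.$$
So, for small $c_1$, the density $\tilde p_{u'}$ is admissible whenever
$$\Big(h^d\sum_k|u_k'|^q\Big)^{1/q}\le Cs.\tag{C.5}$$
At least one of the following three cases applies.

*Case 1: $s\ge q$.* By Lemma A.1(b) and Markov's inequality, $u'=u$ satisfies (C.5) with probability at least $0.99$. Take $p_u=\tilde p_u$.

*Case 2: $s\ge\log_2N$.* The probability that $\max_k|u_k|>8s$ is at most $CJ4^{-s}=o(1)$. Outside that event $u'=u$ satisfies (C.5), and we again take $p_u=\tilde p_u$.

*Case 3: $s\ge\log_2(1+r_n/\delta)$.* Put $u_k'=u_k\mathbb 1(|u_k|\le8s)$, which satisfies (C.5). Take $p_u=\tilde p_{u'}$, and let
$$b=\tilde p_u-p_u=\sum_{k:|u_k|>8s}\Delta_k(\phi_k-\chi).$$
Then $\int b=0$, and (C.4) gives $|b|\le p_u/64$ for large $n$. By Lemma A.1(b) and Markov's inequality, with probability at least $0.99$,
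$$h^d\sum_ku_k^2\,\mathbb 1(|u_k|>8s)\le C4^{-s}.$$
On this event, (C.4) gives
$$\|b\|_{L_1}\le Cc_1r_{n,s}4^{-s},\qquad\int\frac{b^2}{p_u}\le Cc_1^2r_{n,s}^24^{-s}.$$
In the present case $r_{n,s}2^{-s}\le\delta\le\delta_\pi$. So for small $c_1$, Lemma A.2 shows that $p_u$ mimics $\tilde p_u$. Finally, $\|b\|_{L_1}\le C4^{-s_0}\sigma S\le c_*\sigma S/4$ when $s_0$ is large.

In every case, the hypothesis of Lemma A.3(b) holds with probability at least $0.98-o(1)$, uniformly in $q,\delta_\pi,\delta_\nu$. Hence
$$\mathcal R_n(\mathcal B_q)\gtrsim r_{n,s}\asymp r_n\kappa^{-d/(2\beta+d)}.$$
Part (a) gives the matching upper bound. ∎
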